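# Learning Deterministic Multi-Clock Timed Automata with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many membership and equivalence queries are needed to learn a deterministic timed automaton (DTA) whose clock resets are hidden. The known bounds are exponential in the number of locations and doubly exponential in the number of clocks. Let $s$ be the size of the target in bits, with constants in binary, and let $k\ge1$ be the least number of clocks of a DTA for its language. Our algorithm knows neither number and never submits a hypothesis with more than $k$ clocks. It asks $O(s)$ equivalence queries and $O(sk/\log(k+1))$ membership queries, however long the counterexamples are. We prove a matching lower bound on the total number of queries. More generally, if hypotheses may use $e\le k$ spare clocks, the optimal number of queries is $\Theta(sk/(e+\log(k+1)))$ for large $s$. The algorithm runs in singly exponential time. We show unconditionally that a learner with polynomially many queries and $O(k)$ clocks must sometimes submit hypotheses of size $2^{s^{\Omega(1)}}$.

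## 1 Introduction

Active automata learning builds a model of an unknown system by questioning a teacher. In Angluin's setting [3], a *membership query* asks for the classification of a word. An *equivalence query* proposes an automaton and receives either a confirmation or a counterexample. Her algorithm $L^*$ identifies a finite automaton with polynomially many such queries.

For real-time systems, the standard model is the timed automaton [1]. Its clocks make learning much harder. A timed word shows when events happen, but it does not show which of these moments the automaton stores in its clocks.

Teng, Zhang and An [20] proved that a DTA with a known number $k$ of clocks can be learned with hypotheses that also have $k$ clocks. They measure complexity by the number of queries. Let $n$ be the number of locations of the target, $\Lambda$ the bound on its number of clock regions, and $h$ the length of the longest counterexample. With a *powerful* teacher, who reveals resets, their bound is polynomial in $n$, $\Lambda$ and $h$. With a *normal* teacher, who does not, their learner tries all possible resets, and the bound is exponential in these quantities. Here $\Lambda$ is itself exponential in $k$ and in the bit length of the constants. Waga's algorithm [22] also has a doubly exponential bound, and it may use more clocks than the target.

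In this paper, we replace these bounds by one that is linear in the bit size $s$ of the target and sublinear in $k$. The results for a normal teacher compare as follows.

| Algorithm | Needs to know $k$ | Queries | Clocks in hypotheses |
|---|---|---|---|
| Teng, Zhang and An [20] | yes | $2^{\mathrm{poly}(n,\Lambda,h)}$ | $k$ |
| Waga [22] | no | exponential in $n$, doubly exponential in $k$ | may exceed $k$ |
| Theorem 5.1 | no | $O(sk/\log(k+1))$ | at most the minimum for the language |

The starting point is the halving algorithm [4, 17], which proposes the majority vote of all automata consistent with the answers so far. Used directly, it does not respect the number of clocks: the product automaton has exponentially many clocks, and a majority can need more clocks than any voter. We therefore use certificates in the sense of [14, 15]. We show that a DTA language either has a DTA with $j$ clocks, or has $j+1$ pairs of words whose classifications prove that $j$ clocks are too few. The number of pairs does not depend on locations, constants or regions. In the first case the learner has an admissible hypothesis. In the second, querying the pairs either eliminates many candidates or proves that the target needs another clock.

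Our contributions are the following.

- **Normal teacher.** We give a learner with $O(s)$ equivalence queries and $O(sk/\log(k+1))$ membership queries. It returns a DTA with the least possible number of clocks and runs in singly exponential time (Theorem 5.1).
- **Optimality.** We prove a matching lower bound, and determine how spare clocks reduce the number of queries (Theorems 5.2 and 6.2).
- **Powerful teacher.** If resets can be queried, the optimal number of queries is $\Theta(s)$ (Theorems 4.4 and 6.1). Hidden resets thus cost a factor $\Theta(k/\log(k+1))$.
- **Size of hypotheses.** Our intermediate hypotheses can be much larger than those of [20]. We prove that this is unavoidable with polynomially many queries and $O(k)$ clocks (Theorem 6.3).

**Structure.** Section 2 fixes the model, and Section 3 develops the certificates. Sections 4 and 5 treat the powerful and the normal teacher. Section 6 gives the lower bounds. Section 7 discusses earlier work, and Section 8 concludes. The proofs are in Appendix A.

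## 2 Preliminaries

We fix a finite alphabet $\Sigma$. Logarithms have base 2, and $[p]=\{1,\dots,p\}$. Constants in asymptotic notation depend only on $\Sigma$ and on the encoding of automata.

### 2.1 Timed automata

For $t\in\mathbb R$, a *$t$-word* is a finite sequence $(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ with $\sigma_i\in\Sigma$ and timestamps $t\le\tau_1\le\dots\le\tau_n$. A *timed word* is a $0$-word. For a timed word $u$, we write $|u|$ for its number of letters and $\mathrm{end}(u)$ for its last timestamp, with $\mathrm{end}(\epsilon)=0$.

**Definition 2.1 (DTA [1]).** A DTA has finitely many locations, an initial location $l_0$, a set of accepting locations, a finite set $\mathcal C$ of clocks, and finitely many transitions $(l,\sigma,\phi,\mathcal B,l')$. The guard $\phi$ is a conjunction of constraints $c\sim n$ with $c\in\mathcal C$, $n\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The set $\mathcal B\subseteq\mathcal C$ contains the clocks to reset. Distinct transitions with the same source and letter have disjoint guards. The DTA is *complete* if, for each source and letter, the guards cover all clock valuations.

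A DTA can be completed by adding a rejecting sink.

A *configuration* is a triple $x=(l,r,t)$, where $l$ is a location, $t$ is the current time, and $r(c)\le t$ is the last reset time of clock $c$. The initial configuration is $x_0=(l_0,\mathbf 0,0)$. An event $(\sigma,\tau)$ with $\tau\ge t$ takes the $\sigma$-transition whose guard holds for the values $\tau-r(c)$, if there is one. It sets the current time, and $r(c)$ for $c\in\mathcal B$, to $\tau$. We denote the result by $x\cdot(\sigma,\tau)$. The set of $t$-words leading from $x$ to an accepting location is $\mathcal L(x)$. The language of the DTA $\mathcal A$ is $\mathcal L(\mathcal A)=\mathcal L(x_0)$.

The *size* of a DTA is the length of the bit string listing its locations, clocks and transitions. Names and constants are in binary, and each transition lists its atomic constraints and resets. We use the following properties.

- **(S1)** There are fewer than $2^{b+1}$ DTAs of size at most $b$. Each has at most $b$ locations, at most $b$ clocks, and constants at most $2^b$.
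- **(S2)** A DTA with $k$ clocks has size $\Omega(k\log(k+1))$, since its clock names are distinct.
- **(S3)** If the constants and the numbers of locations, clocks, transitions, atomic constraints and resets are all $O(N)$, the DTA can be written with size $O(N\log N)$.

For reals, write $y\equiv y'$ if $\lfloor y\rfloor=\lfloor y'\rfloor$ and $\lceil y\rceil=\lceil y'\rceil$. The classes of $\equiv$ are the integers and the open intervals between consecutive integers.

A *timed automorphism* [6, 10] is an increasing bijection $\pi:\mathbb R\to\mathbb R$ with $\pi(y+1)=\pi(y)+1$. It satisfies $\pi(y)-\pi(y')\equiv y-y'$. It acts on words and configurations through their times, and $\mathcal L(\pi x)=\pi\mathcal L(x)$. We also use the following extension property.

- **(E)** If two finite tuples satisfy $y_i-y_j\equiv y'_i-y'_j$ for all $i,j$, then some timed automorphism maps every $y_i$ to $y'_i$.

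Indeed, the map $y_i+n\mapsto y'_i+n$, for $n\in\mathbb Z$, is well defined and increasing, and we interpolate it linearly.

Let $K\ge1$ be an integer bounding the constants of a DTA. A clock $c$ is *live* in $(l,r,t)$ if $t-r(c)\le K$. Two configurations $(l,r,t)$ and $(l,r',t')$ have the same *symbolic state* if they have the same live clocks and, for all live $c,d$,
$$t-r(c)\equiv t'-r'(c),\qquad r(c)-r(d)\equiv r'(c)-r'(d).$$
This is region equivalence [1]. With $k$ clocks, there are at most $\Lambda=k!\,2^k(2K+2)^k$ symbolic states per location. Configurations with the same symbolic state have the same symbolic successors.

### 2.2 Teachers and queries

The teacher holds a target DTA $\mathcal A$. A *normal teacher* answers two kinds of queries:

- $\mathsf{MQ}(w)$ tells whether $w\in\mathcal L(\mathcal A)$.
- $\mathsf{EQ}(\mathcal H)$, for a DTA $\mathcal H$, either confirms that $\mathcal L(\mathcal H)=\mathcal L(\mathcal A)$ or returns any word in the symmetric difference.

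A *powerful teacher* also answers $\mathsf{RQ}(u)$ with the reset sets along the run of $\mathcal A$ on the timed word $u$, as far as that run exists. In [20], reset queries specify clock values instead of timestamps. Our counts for the powerful teacher refer to the timestamp form. The normal teacher is the same as in [20].

All words exchanged have rational timestamps. Learners are deterministic, and each query counts once regardless of its length.

## 3 Supports and clock certificates

The *phase* of $y\in\mathbb R$ is the set $\bar y=y+\mathbb Z$. For a timed word $u$, let $\mathrm{Ph}(u)$ consist of $\bar0$ and the phases of its timestamps. We first identify the phases that a configuration has to remember.

**Definition 3.1 (Support).** Let $S$ be a finite set of phases. Two words with timestamps $(\tau_i)$ and $(\tau'_i)$ are *$S$-similar* if they have the same letters and
$$\tau_i-\tau_j\equiv\tau'_i-\tau'_j,\qquad \tau_i-y\equiv\tau'_i-y$$
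for all $i,j$ and all $y$ with $\bar y\in S$. The set $S$ *supports* $x=(l,r,t)$ if any two $S$-similar $t$-words are both in $\mathcal L(x)$ or both outside it.

Whether $S$ supports $x$ depends only on $t$ and $\mathcal L(x)$. The next lemma is a version of the least support property of Clemente, Lasota and Piórkowski [10]. In this version, the current time need not belong to a support, which lets us count clocks exactly.

**Lemma 3.2.** *Let $x=(l,r,t)$ be a configuration of a DTA.*

1. *The phases $\overline{r(c)}$ of the live clocks support $x$.*
2. *The intersection of two supports of $x$ is a support. Hence $x$ has a least support, $\mathrm{supp}(x)$.*
3. *If $x\cdot(\sigma,\tau)$ exists, then $\mathrm{supp}(x\cdot(\sigma,\tau))\subseteq\mathrm{supp}(x)\cup\{\bar\tau\}$.*
4. *If $x'=(l,r',t')$ has the same symbolic state as $x$, there is a timed automorphism $\rho$ with $\rho(t)=t'$ and $\rho(r(c))=r'(c)$ for all live $c$. It satisfies $\mathcal L(x')=\rho\mathcal L(x)$ and $\mathrm{supp}(x')=\rho\,\mathrm{supp}(x)$.*

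**Definition 3.3 (Clock certificate).** A language *separates* a pair of words if it contains exactly one of them. A *certificate of order $p$* for a timed language $M$ consists of a timed word $u$, distinct phases $\theta_1,\dots,\theta_p\in\mathrm{Ph}(u)$, and pairs of timed words $(uv_i,uv'_i)$ for $i\in[p]$, such that

- $v_i$ and $v'_i$ are $(\mathrm{Ph}(u)\setminus\{\theta_i\})$-similar, and
- $M$ separates every pair.

**Lemma 3.4.** *Consider a certificate for $M$ and any DTA $\mathcal A$. If $\mathcal L(\mathcal A)$ separates the $i$-th pair, then $\mathcal A$ has a run on $u$, and at its end some clock has a last reset time of phase $\theta_i$. In particular, a DTA with $k$ clocks separates at most $k$ of the pairs.*

**Example 3.5.** For $i\in[3]$, let $L_i$ consist of the timed words with letters $\mathtt{aaabbb}$ whose $i$-th $\mathtt b$ comes less than one time unit after the $i$-th $\mathtt a$. Each $L_i$ has a DTA with one clock. Let $M$ be their majority, and take $u=(\mathtt a,0.2)(\mathtt a,0.4)(\mathtt a,0.6)$. The following timestamps for the three $\mathtt b$'s give a certificate of order 3.

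| Phase | Word in $M$ | Word outside $M$ |
|---|---|---|
| $\overline{0.2}$ | $1.1,\ 1.3,\ 1.7$ | $1.25,\ 1.3,\ 1.7$ |
| $\overline{0.4}$ | $1.1,\ 1.3,\ 1.7$ | $1.1,\ 1.5,\ 1.7$ |
| $\overline{0.6}$ | $1.1,\ 1.5,\ 1.55$ | $1.1,\ 1.5,\ 1.7$ |

So every DTA for $M$ has at least three clocks.

Certificates are the only obstruction to saving clocks.

**Theorem 3.6.** *There is an algorithm $\mathsf{Reduce}(\mathcal P,j)$ that takes a complete DTA $\mathcal P$ and an integer $j\ge0$. It returns either a complete DTA with $j$ clocks recognizing $\mathcal L(\mathcal P)$, or a certificate of order $j+1$ for $\mathcal L(\mathcal P)$.*

## 4 Learning DTA from a powerful teacher

All our learners share one main loop and differ in how they process certificates. Throughout, $s$ is the size of the target, and $h\ge1$ bounds the number of letters in a counterexample.

### 4.1 Candidates and hypothesis construction

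The learner maintains a sample $\mathbf D$ of words with their true classifications, a size bound $b$, a clock budget $j$, and a length bound $\ell$. The set $V$ of *candidates* consists of the DTAs of size at most $b$ that agree with $\mathbf D$. The *horizon* is $\lambda=\ell$ if $\ell\le4^b$, and $\lambda=\infty$ otherwise. Its only purpose is to control the running time. The *majority language* is
$$M=\{w:\ |w|\le\lambda\text{ and more than half of the candidates accept }w\}.$$

Let $\mathcal P(V,\lambda)$ be the product of the completed candidates, with disjoint clocks and majority acceptance. If $\lambda$ is finite, the product also counts letters. On letter $\lambda+1$ it enters a rejecting sink, and every transition into that sink resets all clocks. This complete DTA recognizes $M$. The learner obtains a hypothesis or a certificate from $\mathsf{Reduce}(\mathcal P(V,\lambda),j)$.

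A candidate *dissents* on a word if it classifies that word differently from $M$.

**Lemma 4.1.** *At most half of the candidates dissent on any word with at most $\lambda$ letters. Every word in the pairs of a certificate for $M$ has at most $\lambda$ letters.*

### 4.2 Counterexample and certificate processing

A counterexample is added to $\mathbf D$. If it has at most $\lambda$ letters, only its dissenters survive, so $V$ is at least halved. Otherwise the learner doubles $\ell$.

Given a certificate of order $j+1$ with prefix $u$, the learner asks $\mathsf{RQ}(u)$ and computes the last reset times of the target's clocks.

- If the run on $u$ exists and all $j+1$ phases occur among these times, the learner increases $j$ by one.
- Otherwise Lemma 3.4 identifies a pair that the target does not separate. The learner asks membership queries for its two words and adds the answers to $\mathbf D$.

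### 4.3 Learning algorithm

**Algorithm 1 (Main loop).** Start with $\mathbf D=\emptyset$, $b=\ell=1$ and $j=0$. Repeat the following steps.

1. Compute $V$. While $V=\emptyset$, double $b$ and recompute $V$.
2. Compute $\lambda$ and call $\mathsf{Reduce}(\mathcal P(V,\lambda),j)$.
3. If the result is a DTA $\mathcal H$, ask $\mathsf{EQ}(\mathcal H)$. On a positive answer, return $\mathcal H$. Otherwise add the counterexample $w$ to $\mathbf D$, and double $\ell$ if $|w|>\lambda$.
4. If the result is a certificate, process it.

### 4.4 Complexity

Consider one iteration, and let $V'\subseteq V$ be the candidates that survive its answers. The iteration is *exhausting* if $V'=\emptyset$. Otherwise its *gain* is $\log(|V|/|V'|)$. The next two lemmas hold for all our ways of processing certificates.

**Lemma 4.2.** *We always have $b<2s$. There are $O(\log s)$ exhausting iterations, and the gains of the others sum to at most $8s$. The number of equivalence queries is $O(s)$.*

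**Lemma 4.3.** *If $j\le s$, the call to $\mathsf{Reduce}$ in step 2 takes time $2^{O(s(s+h))}$.*

**Theorem 4.4.** *With a powerful teacher, Algorithm 1 returns a complete DTA for the target language after $O(s)$ queries in total. No hypothesis has more clocks than the target.*

## 5 Learning DTA from a normal teacher

Without reset queries, the learner has to search the certificate for a word on which the majority is wrong. We use the greedy order of Moshkov [18] and Hegedüs [14]. With this order, a long search is compensated by a large gain.

**Algorithm 2 (Processing a certificate with a normal teacher).** Keep $M$ fixed during the procedure. Let $W$ be the set of words in the $j+1$ pairs.

1. Among the words of $W$ not yet chosen, choose one on which the largest number of surviving candidates dissent.
2. Ask its membership query, add the answer to $\mathbf D$, and discard the candidates that contradict the answer.
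3. If the answer disagrees with $M$, stop.
4. If all words of $W$ have been chosen, increase $j$ by one and stop. Otherwise go to step 1.

This gives our main result.

**Theorem 5.1.** *Suppose that the target language has a DTA of size $s$, and let $k\ge1$ be the least number of clocks of any DTA for it. Algorithm 1, using Algorithm 2 and given only $\Sigma$, has the following properties.*

1. *It terminates and returns a complete DTA with $k$ clocks for the target language. Every hypothesis has at most $k$ clocks.*
2. *It asks $O(s)$ equivalence queries and $O\!\left(\dfrac{sk}{\log(k+1)}\right)$ membership queries.*
3. *Its running time is $2^{O(s(s+h))}$ times a polynomial in the bit length of the counterexamples. Within the same bound, and without further queries, it can also output an equivalent DTA of minimum size.*

*If the language needs no clocks, the same holds with $O(s)$ queries in total.*

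The size $s$ and the number $k$ need not be attained by the same automaton.

Now suppose that the learner is told a bound $k$ on the number of clocks of the target, and may use $e$ spare clocks in its hypotheses. It restricts $V$ to DTAs with at most $k$ clocks and fixes $j=k+e$. Every candidate then fails to separate at least $e+1$ pairs of any certificate. The learner processes a certificate by a single membership query, on a word with the most dissenters.

**Theorem 5.2.** *Let $k\ge1$ and $0\le e\le k$. This variant learns every DTA of size $s$ with at most $k$ clocks from a normal teacher. It uses hypotheses with $k+e$ clocks, and asks $O(s)$ equivalence queries and $O(sk/(e+1))$ membership queries.*

In particular, $2k$ clocks suffice for $O(s)$ queries in total.

## 6 Lower bounds

In this section, $\Sigma$ contains two letters $\mathtt a$ and $\mathtt b$. Learners may know all parameters and use unlimited computation. The first bound is the usual counting bound for finite automata.

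**Theorem 6.1.** *Learning all DTAs of size at most $s$ requires $\Omega(s)$ queries, even with a powerful teacher and arbitrary hypotheses.*

Let $Q(s,k,e)$ be the least worst-case number of queries to a normal teacher that suffices to learn all DTAs of size at most $s$ with at most $k$ clocks, using hypotheses with at most $k+e$ clocks. The setting of [20] is $e=0$.

**Theorem 6.2.** *There is a constant $C$ such that, for all $k\ge1$, $0\le e\le k$ and $s\ge C(2^ek)^3$,*
$$Q(s,k,e)=\Theta\!\left(\frac{sk}{e+\log(k+1)}\right).$$
*In particular, the total number of queries in Theorem 5.1 is optimal up to a constant factor whenever $s\ge Ck^3$.*

The hard targets have many independent parts. Each part reads $k+e+1$ timestamps and secretly forgets $e+1$ of them. The teacher behaves for as long as possible as if nothing were forgotten, which no admissible hypothesis can imitate.

The last theorem shows that few queries force large hypotheses.

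**Theorem 6.3.** *Let $k,K\ge2$ and $m\ge k\log K$ be integers, and put $T=2m(k-1)K$. There is a family of DTAs with $k$ clocks, constants at most $kK$, and size polynomial in $m,k,K$, with the following property. Using counterexamples with $T$ letters, a normal teacher can force any learner for the family either*

- *to ask at least $K^{k-1}-1$ queries, or*
- *to submit a hypothesis with at least $2^m/T^{k'}$ locations, where $k'$ is the number of clocks of that hypothesis.*

Take $K=k$ and $m=k^3$. The targets then have size $s=k^{O(1)}$ and $2^{O(k\log k)}$ symbolic states. For large $k$, a learner with $s^{O(1)}$ queries and $O(k)$ clocks must submit a hypothesis with $2^{k^3-O(k\log k)}$ locations. Its running time is therefore $2^{s^{\Omega(1)}}$, and is not even polynomial in the region graph of the target.

## 7 Related work

**Active learning.** The closest work is that of Teng, Zhang and An [20], which extends the one-clock algorithm of An et al. [2]. The two teachers, and the use of hypotheses with as many clocks as the target, come from these papers. Waga [22] learns general DTAs through a Nerode-style congruence. Teng et al. [19] replace the observation table by a classification tree. For one clock, Xu, An and Zhan [23] obtain polynomially many queries by constraint solving, and Doveri, Ganty and Srivathsan [11] learn a canonical automaton. Other work treats event-recording automata [12] and machines with timers [7]. We know of no earlier learner for multi-clock DTAs that preserves the number of clocks and asks a number of queries polynomial in the size of the target.

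**Query complexity.** Halving is classical [4, 17]. Its combination with certificates is due to Hegedüs [14] and Hellerstein et al. [15], and the logarithmic saving from greedy ordering is due to Moshkov [18] and Hegedüs [14]. Chase and Freitag [9] apply related bounds to finite automata. Zhou [24] applies them to nominal automata, with a bound exponential in the dimension. Our contribution is the certificate for timed automata with $2(k+1)$ words, its use without knowledge of $k$, and the matching lower bounds. Theorem 6.3 combines an adversary in the style of Angluin's approximate fingerprints [5] with linear hashing [8].

**The number of clocks.** Timed automorphisms appear in the work of Bojańczyk and Lasota [6]. Clemente, Lasota and Piórkowski [10] prove a least support property. They use it to characterize the languages of nondeterministic one-clock automata that have an always-resetting DTA with $k$ clocks. Section 3 adapts this approach to arbitrary DTAs and extracts explicit pairs of words from it. Guha, Narayan and Arun-Kumar [13] already minimize clocks up to timed bisimilarity, so the computability of clock minimization is not new. Languages that require a prescribed number of clocks go back to Henzinger, Kopke and Wong-Toi [16].

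**Passive learning.** Verwer, de Weerdt and Witteveen [21] show that DTAs with two or more clocks cannot be identified from samples of polynomial size, because distinguishing words can be exponentially long. Our bounds are compatible with this, since they count queries and not their lengths.

## 8 Conclusion and future work

A DTA of size $s$ with $k$ clocks can be learned from a normal teacher with $O(sk/\log(k+1))$ queries and no additional clocks. This is optimal for $s\ge Ck^3$. Either access to resets or twice as many clocks reduces the number to $\Theta(s)$.

Our algorithms enumerate all candidates and are not meant for direct implementation. It remains to determine the query complexity of randomized learners, and to extend Theorem 6.2 to smaller $s$. It would also be useful to know the full trade-off between the number of queries and the size of hypotheses.

## Appendix A: Proofs of lemmas and theorems

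### Proof of Lemma 3.2

(1) Take two $t$-words that are similar with respect to the phases of the live clocks. We show by induction that they take the same transitions, or block at the same event. Consider clock $c$ at event $i$. If it was last reset at an earlier event $j$, its two values are $\tau_i-\tau_j$ and $\tau'_i-\tau'_j$, which are equivalent under $\equiv$. Otherwise they are $\tau_i-r(c)$ and $\tau'_i-r(c)$. These are equivalent if $c$ is live in $x$, and both exceed $K$ if it is not. Thus the same guards hold.

(2) Let $S$ and $S'$ support $x$, and fix a $t$-word $v$. The timestamp vectors of the $t$-words that are $(S\cap S')$-similar to $v$ form a convex set $X$, because every class of $\equiv$ is convex. It suffices to show that membership in $\mathcal L(x)$ is locally constant on $X$.

Fix $w\in X$, with timestamps $\tau_i$. Consider the reals whose phase lies in $S\cup S'$ or is the phase of some $\tau_i$. Choose $\delta>0$ such that any two distinct such reals are more than $2\delta$ apart. Let $w'\in X$ have timestamps $\tau_i+d_i$ with $|d_i|\le\delta$. Since $w$ and $w'$ are $(S\cap S')$-similar, $d_i$ depends only on $\bar\tau_i$, and $d_i=0$ if $\bar\tau_i\in S\cap S'$.

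Transform $w$ into $w'$ with one step for each phase $\theta$ of $w$. That step adds $d_i$ to the timestamps with $\bar\tau_i=\theta$. A difference of timestamps that is an integer in $w$ never changes. Any other difference starts more than $2\delta$ away from $\mathbb Z$ and moves by at most $2\delta$. So all differences keep their $\equiv$-class. Every intermediate sequence is therefore nondecreasing. Its first timestamp is that of $w$ or of $w'$, so it is a $t$-word.

By the choice of $\delta$, the step for $\theta$ also preserves the class of $\tau_i-y$ whenever $\bar y\in(S\cup S')\setminus\{\theta\}$. Hence this step relates $S$-similar words if $\theta\notin S$, and $S'$-similar words if $\theta\notin S'$. If $\theta\in S\cap S'$, it changes nothing. Every step thus preserves membership in $\mathcal L(x)$.

Supports are finite and one exists by (1), so there is a least one.

(3) If two $\tau$-words $v,v'$ are $(\mathrm{supp}(x)\cup\{\bar\tau\})$-similar, then $(\sigma,\tau)v$ and $(\sigma,\tau)v'$ are $\mathrm{supp}(x)$-similar $t$-words.

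(4) Property (E) gives $\rho$. The configurations $\rho x$ and $x'$ have the same location and current time, and agree on live clocks. All other clocks exceed $K$ in both. Hence $\mathcal L(x')=\mathcal L(\rho x)=\rho\mathcal L(x)$. Finally, $\rho$ maps $t$-words bijectively to $t'$-words, and two words are $S$-similar exactly when their images are $\rho S$-similar. So $S$ supports $x$ exactly when $\rho S$ supports $x'$. ∎

### Proof of Lemma 3.4

If $\mathcal A$ has no run on $u$, it rejects both words of every pair. Otherwise let $x$ be the configuration reached by $u$. The phases of its reset times lie in $\mathrm{Ph}(u)$. If none is $\theta_i$, then $\mathrm{Ph}(u)\setminus\{\theta_i\}$ supports $x$ by Lemma 3.2(1), and the $i$-th pair is not separated. Distinct phases require distinct clocks, which gives the last claim. ∎

### Proof of Theorem 3.6

Let $M=\mathcal L(\mathcal P)$, and let $K\ge1$ bound the constants of $\mathcal P$.

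**Step 1: Representatives.** We search from $x_0$, keeping one configuration for each symbolic state found, together with a word reaching it. The *cut points* of $(l,r,t)$ are $t$ and the numbers $r(c)+n\ge t$ with $n\in\{0,\dots,K\}$. We try every letter at every cut point, at every midpoint of consecutive cut points, and at the last cut point plus one. These events produce all symbolic successors. The search yields a finite set $X\ni x_0$ with one representative of each reachable symbolic state.

**Step 2: Least supports and pairs.** Let $x=(l,r,t)\in X$ be reached by $u$. By Lemma 3.2(1), $\mathrm{supp}(x)\subseteq\mathrm{Ph}(u)$. We test each $\theta\in\mathrm{Ph}(u)$ as follows.

Choose a rational $\delta>0$ such that distinct reals with phases in $\mathrm{Ph}(u)$ are more than $3\delta$ apart. Obtain $x^\theta=(l,r^\theta,t)$ by subtracting $\delta$ from every reset time of phase $\theta$. Let $\pi$ be the timed automorphism that, for each $y\in\theta$, maps $[y-2\delta,y-\delta]$ linearly onto $[y-2\delta,y]$ and $[y-\delta,y+\delta]$ linearly onto $[y,y+\delta]$, and is the identity elsewhere.

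Then $\pi\circ r^\theta=r$, and $\pi(y)\ge y$ for all $y$. Also, $\pi$ fixes every real with phase in $\mathrm{Ph}(u)\setminus\{\theta\}$. So for every $t$-word $v$, the word $\pi v$ is a $t$-word that is $(\mathrm{Ph}(u)\setminus\{\theta\})$-similar to $v$, and
$$v\in\mathcal L(x^\theta)\iff\pi v\in\mathcal L(x).\tag{1}$$

We decide whether $\mathcal L(x)=\mathcal L(x^\theta)$ by running the search of Step 1 in $\mathcal P\times\mathcal P$ from $(x,x^\theta)$. It looks for a state with exactly one accepting component.

- If the languages are equal, the phases of $r^\theta$ support $x$. They do not include $\theta$, so $\theta\notin\mathrm{supp}(x)$.
- Otherwise the search finds a word $v$ in the symmetric difference. By (1), $M$ separates $(uv,\,u\,\pi v)$. So $\mathrm{Ph}(u)\setminus\{\theta\}$ does not support $x$, and $\theta\in\mathrm{supp}(x)$.

We have now computed $\mathrm{supp}(x)$ and a pair for each of its phases. If $|\mathrm{supp}(x)|>j$ for some $x\in X$, we return $j+1$ of these pairs as a certificate. Otherwise, by Lemma 3.2(4), all reachable configurations have least supports of size at most $j$. In that case we construct a DTA $\mathcal H$ with a set $Z$ of $j$ clocks.

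**Step 3: Locations of $\mathcal H$.** An *anchoring* of $x=(l,r,t)$ is a partial map $\mu$ from $Z$ to $\mathbb R$ such that:

- **(A1)** $z\mapsto\overline{\mu(z)}$ is a bijection from $\mathrm{dom}\,\mu$ onto $\mathrm{supp}(x)$;
- **(A2)** $\mu(z)\le t$, and $r(c)\le\mu(z)$ for each live $c$ with $\overline{r(c)}=\overline{\mu(z)}$.

By Lemma 3.2(1), each $z\in\mathrm{dom}\,\mu$ has such a live clock $c$. Hence $\mu(z)\in[t-K,t]$, and $x$ has at most $(j(K+1)+1)^j$ anchorings.

The locations of $\mathcal H$ are the pairs $(x,\mu)$ with $x\in X$ and $\mu$ an anchoring of $x$. Such a pair is accepting if the location of $x$ is. The initial location is $(x_0,\mu_0)$. Here $\mu_0$ is empty if $\mathrm{supp}(x_0)=\emptyset$, and maps one clock to $0$ if $\mathrm{supp}(x_0)=\{\bar0\}$.

**Step 4: Transitions of $\mathcal H$.** Fix $(x,\mu)$ with $x=(l,r,t)$. We cover $[t,\infty)$ by disjoint *cells*, each with a guard.

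If $\mu$ is empty, there is one cell $[t,\infty)$, with guard *true*. Otherwise let $\Gamma=\{\mu(z)+n: z\in\mathrm{dom}\,\mu,\ n\in\mathbb Z\}$. Let $t_*$ be its largest element that is at most $t$, and $t^*$ its smallest element that is at least $t+K$. There are two kinds of cells.

- The *bounded cells* are the points of $\Gamma\cap[t,t^*]$ and the open intervals between consecutive points of $\Gamma\cap[t_*,t^*]$. The guard of such a cell $I$ requires each $z\in\mathrm{dom}\,\mu$ to lie in the $\equiv$-class containing $I-\mu(z)$.
- The *last cell* is $(t^*,\infty)$. Its guard is $z>t^*-\mu(z)$, for the clock $z$ with $\overline{\mu(z)}=\overline{t^*}$.

Since $t-K\le\mu(z)\le t_*$, all constants are natural numbers of size $O(K)$. Distinct cells compare differently with some point of $\Gamma$, and their guards are disjoint.

For each cell $I$, choose a rational $\tau_I\in I\cap[t,\infty)$. For each letter $\sigma$, put $y=x\cdot(\sigma,\tau_I)$ and define $\mu'$ as follows.

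- A clock $z\in\mathrm{dom}\,\mu$ is *kept* if $\overline{\mu(z)}\in\mathrm{supp}(y)\setminus\{\bar\tau_I\}$. For it, set $\mu'(z)=\mu(z)$.
- If $\bar\tau_I\in\mathrm{supp}(y)$, then at most $j-1$ clocks are kept. Choose a clock $z^+$ that is not kept, and set $\mu'(z^+)=\tau_I$.

The map $\mu'$ satisfies (A1) for $y$ by Lemma 3.2(3). Condition (A2) is immediate for $z^+$. For a kept clock $z$, let $c$ be live in $y$ with a reset time of phase $\overline{\mu(z)}\ne\bar\tau_I$. Then $c$ was not reset by this event and was live in $x$, so (A2) is inherited from $\mu$.

Let $x'\in X$ represent the symbolic state of $y$, and let $\rho$ be the automorphism from $y$ to $x'$ given by Lemma 3.2(4). Then $\rho\circ\mu'$ is an anchoring of $x'$. We add a $\sigma$-transition from $(x,\mu)$ to $(x',\rho\circ\mu')$ with the guard of $I$. It resets $z^+$, if one was chosen, and no other clock. Finally, we complete $\mathcal H$ with a sink.

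**Step 5: Correctness.** Let $w^{-1}M$ be the set of $\mathrm{end}(w)$-words $v$ with $wv\in M$. We prove the following by induction on $w$. After $w$, the automaton $\mathcal H$ is in a location $(x,\mu)$ with $x=(l,r,t)$, and some timed automorphism $\pi$ satisfies
$$\pi(\mathrm{end}(w))=t,\qquad \pi(r_{\mathcal H}(z))=\mu(z)\ \text{ for }z\in\mathrm{dom}\,\mu,\qquad \pi(w^{-1}M)=\mathcal L(x).\tag{2}$$
Here $r_{\mathcal H}$ gives the last reset times in $\mathcal H$. For the empty word, take the identity.

Assume (2), and let the next event be $(\sigma,\tau)$. Put $\hat\tau=\pi(\tau)\ge t$, and let $I$ be its cell. Since $\tau-r_{\mathcal H}(z)\equiv\hat\tau-\mu(z)$, the automaton $\mathcal H$ takes the transition built for $I$ and $\sigma$. Let $y,x',\rho$ be as in that construction, and put $\hat y=x\cdot(\sigma,\hat\tau)$. By (2),
$$\pi\big((w(\sigma,\tau))^{-1}M\big)=\mathcal L(\hat y).$$
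We claim that some timed automorphism $\alpha$ maps $\hat\tau$ to $\tau_I$, fixes $\mu(z)$ for every kept $z$, and satisfies $\alpha\mathcal L(\hat y)=\mathcal L(y)$.

Suppose that $\mu$ is empty or $I$ is bounded. Then $\hat\tau-\mu(z)\equiv\tau_I-\mu(z)$ for all $z\in\mathrm{dom}\,\mu$. By (E), some $\alpha$ fixes all $\mu(z)$ and maps $\hat\tau$ to $\tau_I$. For each $\hat\tau$-word $v$, the $t$-words $(\sigma,\hat\tau)v$ and $(\sigma,\tau_I)\,\alpha v$ are $\mathrm{supp}(x)$-similar. Hence $\alpha\mathcal L(\hat y)=\mathcal L(y)$.

Suppose instead that $I$ is the last cell, and let $\alpha$ be translation by $\tau_I-\hat\tau$. At both times, all clocks of $\mathcal P$ exceed $K$, so the two events take the same transition of $\mathcal P$. The configurations $\alpha\hat y$ and $y$ agree on the clocks just reset, and no other clock is live in either. They therefore have the same language. Moreover, $\mathrm{supp}(y)\subseteq\{\bar\tau_I\}$ by Lemma 3.2(1), so no clock is kept. This proves the claim.

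Now $\rho\alpha\pi$ satisfies (2) for $w(\sigma,\tau)$. It maps $\tau$ to $\rho(\tau_I)$, which is the current time of $x'$ and the anchor of $z^+$, if present. It maps the reset time of each kept $z$ to $\rho(\mu(z))$. It maps the residual language to $\rho\mathcal L(y)=\mathcal L(x')$.

Finally, (2) shows that $w\in M$ exactly when $\epsilon\in\mathcal L(x)$, that is, when $\mathcal H$ accepts $w$. ∎

### Proof of Lemma 4.1

The first claim follows from the definition of $M$. In each pair of a certificate, one word belongs to $M$ and so has at most $\lambda$ letters. The other word has the same letters. ∎

### Proof of Lemma 4.2

Once $b\ge s$, the target is always a candidate, so $b$ is never doubled again. Hence $b<2s$. The bound $b$ takes $O(\log s)$ values, whose sum is less than $4s$.

For each value of $b$, the set $V$ only shrinks, and at most one iteration is exhausting. By (S1), the gains of the other iterations with this value sum to at most $b+1\le2b$. The total gain is thus at most $8s$.

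If a counterexample has at most $\lambda$ letters, then by Lemma 4.1 its iteration is exhausting or gains at least $1$. Otherwise $\ell$ is doubled. This requires $\ell=\lambda\le4^b<4^{2s}$, so it happens at most $4s$ times. There are therefore $O(s)$ equivalence queries. ∎

### Proof of Lemma 4.3

The bound $\ell$ is doubled only when a counterexample is longer than $\ell$, so $\ell\le2h$.

We do not tabulate $\mathcal P=\mathcal P(V,\lambda)$, but simulate it componentwise. It has at most $b2^{b+1}$ clocks, and we take $K=2^b$. A search in $\mathcal P$ or $\mathcal P\times\mathcal P$ therefore tries $2^{O(b)}$ events from each configuration. Let $R$ bound the number of symbolic states found in one search.

- If $\lambda$ is finite, every path reaches the sink, with all clocks zero, within $\lambda+1$ letters. So $R=2^{O(b\lambda)}=2^{O(sh)}$.
- If $\lambda=\infty$, then $4^b<\ell\le2h$. The automaton $\mathcal P\times\mathcal P$ has at most $(b+1)^{2^{b+2}}$ locations. The region bound gives $\log R=O(b^22^b)=O(4^b)=O(h)$.

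Each letter of a search at most doubles the common denominator of the timestamps. We may take $\delta$ to be a quarter of the reciprocal of that denominator. All numbers then have $O(R+b)$ bits. Steps 1 and 2 of $\mathsf{Reduce}$ perform $O(R^2)$ searches, and take time polynomial in $R$ and $2^b$.

The automaton $\mathcal H$ has at most $R(j(K+1)+1)^j+1=R\,2^{O(s^2)}$ locations. Each has $O(jK+1)$ cells. Completion adds at most $(O(K))^j$ guards per location and letter. The new anchors are easy to compute, because each $\mu'(z)$ differs by an integer from the reset time of a live clock, on which $\rho$ is known. The total time is $2^{O(s(s+h))}$. ∎

### Proof of Theorem 4.4

The budget is increased from $j$ only after the target has shown $j+1$ clocks with distinct reset times. So $j$ never exceeds the number of clocks of the target, and it is increased at most $s$ times.

Every other iteration that processes a certificate queries a pair that $M$ separates and the target does not. One of the two answers disagrees with $M$. By Lemma 4.1, the iteration is exhausting or gains at least $1$.

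By Lemma 4.2, there are $O(s)$ iterations, each with at most three queries. The algorithm thus terminates, and it does so only on a positive equivalence query. ∎

### Proof of Theorem 5.1

**Clocks.** If Algorithm 2 increases the budget from $j$, the target language agrees with $M$ on all $j+1$ pairs, and so separates them. Lemma 3.4 gives $j+1\le k$. Hence $j\le k$ always holds, the budget is increased at most $k$ times, and each call of Algorithm 2 asks at most $2k+2$ queries.

**Queries.** Consider a call that is not exhausting and stops because its $i$-th answer disagrees with $M$. Let $V$ be the set of candidates at its start. For $q\le i$, let $U_q$ be the set of candidates that survive the first $q-1$ answers and dissent on the $q$-th word.

For $q<i$, the $q$-th answer eliminates $U_q$. So $U_1,\dots,U_i$ are disjoint. When the $q$-th word was chosen, the $i$-th word was available and had at least $|U_i|$ surviving dissenters. The greedy rule thus gives $|U_q|\ge|U_i|$, and so $|U_i|\le|V|/i$. Lemma 4.1 also gives $|U_i|\le|V|/2$. The survivors of the call are exactly $U_i$, so its gain is at least $\log\max(2,i)$.

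Put $c_k=(2k+2)/\log(2k+2)$. We have $c_k\ge2$, and $y/\log y$ is increasing for $y\ge3$. Therefore
$$i\le c_k\log\max(2,i)\qquad\text{for }1\le i\le2k+2.$$
By Lemma 4.2, these calls together ask at most $8sc_k$ queries.

Every other call is exhausting or increases $j$. These calls ask at most $(2k+2)(k+O(\log s))$ queries. By (S2), $k\log(k+1)=O(s)$. Since $k\le s$, also $\log s\cdot\log(k+1)=O(s)$. The total is thus $O(sk/\log(k+1))$ for $k\ge1$, and $O(s)$ for $k=0$. Lemma 4.2 bounds the equivalence queries.

**Termination and time.** Every iteration asks a query, so the algorithm terminates. Its output recognizes the target language and has at most $k$ clocks, hence exactly $k$.

There are polynomially many iterations and queries in $s$. Computing $V$ and the greedy choices requires running $2^{O(s)}$ automata on the words of the sample and of the certificates. With Lemma 4.3, this gives the time bound.

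To find a smallest equivalent DTA, enumerate DTAs by size and compare each with the output by a search of symbolic states. This succeeds at size at most $s$. Each product has $O(s)$ clocks, constants $2^{O(s)}$, and $2^{O(s(s+h))}$ locations, so the same time bound holds. ∎

### Proof of Theorem 5.2

The target has at most $k$ clocks, so Lemma 4.2 still applies. A certificate has $p=k+e+1$ pairs. By Lemma 3.4, each candidate fails to separate at least $e+1$ of them, and dissents on a word in each such pair. Averaging over the $2p$ positions gives a word on which at least a fraction $\eta=(e+1)/(2p)$ of the candidates dissent.

By Lemma 4.1, at least half of the candidates do not dissent on the chosen word. Since $\eta\le1/2$, either answer eliminates at least a fraction $\eta$. The iteration is exhausting or gains at least $-\log(1-\eta)\ge\eta$. By Lemma 4.2, the number of membership queries is at most $8s/\eta+O(\log s)=O(sk/(e+1))$. ∎

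### An addressing automaton

The next two proofs use a common construction. Let $\mathcal F$ be a finite set with $2\le|\mathcal F|\le N$, and suppose that each $J\in\mathcal F$ has an associated automaton $\mathcal G_J$. Put $d=\lfloor\log N/\log|\mathcal F|\rfloor\ge1$.

A *slot* is a pair $g=(n,m)\in[N]\times[d]$. Its *address* is the untimed word $\mathrm{ad}(g)=\mathtt a^{n-1}\mathtt b\,\mathtt a^{m-1}\mathtt b$. No address is a prefix of another.

Given a value $J_g\in\mathcal F$ for every slot, we build an automaton from three parts.

- There is one copy of each $\mathcal G_J$.
- There is a location for each nonempty sequence $(J_1,\dots,J_i)$ over $\mathcal F$ with $i\le d$. On $\mathtt b$, it enters the initial location of $\mathcal G_{J_1}$. On $\mathtt a$, it moves to $(J_2,\dots,J_i)$, provided $i>1$.
- There is a chain of $N$ locations joined by $\mathtt a$-transitions, the first of which is initial. On $\mathtt b$, the $n$-th one moves to $(J_{(n,1)},\dots,J_{(n,d)})$.

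The last two parts have no constraints or resets, and at most $2|\mathcal F|^d+N\le3N$ locations. The address of $g$, with any timestamps, leads to the initial location of $\mathcal G_{J_g}$.

### Proof of Theorem 6.1

Take $\mathcal F=\{0,1\}$. Let $\mathcal G_0$ and $\mathcal G_1$ be single locations without transitions, with only $\mathcal G_1$ accepting. By (S3), we can choose $N=\Theta(s/\log s)$ so that all resulting automata have size at most $s$. There are $Nd=\Omega(s)$ slots, and different assignments give different languages. Reset queries have the same answers for all assignments.

The teacher fixes the values of slots only when needed. A membership query requires fixing at most one. On an equivalence query, the teacher takes an unfixed slot and returns its address with all timestamps zero. It fixes the value of that slot so that the hypothesis is wrong on this word. The target is undetermined until all slots are fixed, which takes at least $Nd$ queries. ∎

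### Proof of Theorem 6.2

The upper bound is the smaller of the bounds in Theorems 5.1 and 5.2, since $\max(e+1,\log(k+1))\ge(e+\log(k+1))/2$. We prove the lower bound.

**The sets of forgotten indices.** Let $p=k+e+1$. Choose $\beta=\lfloor p/(2e+1)\rfloor\ge1$ disjoint blocks of size $2e+1$ in $[p]$. Let $\mathcal F$ consist of all sets of size $e+1$ that lie within one block. Then
$$2\le|\mathcal F|=\beta\binom{2e+1}{e+1}\le(k+1)4^e.$$
Put $q=\beta(e+1)-1$. Since $\beta(e+1)\ge\max(2,p/4)$, we have $q\ge\max(1,p/8)$. A set of at most $q$ indices has at most $e$ elements in some block. Consequently,
$$\text{every }Y\subseteq[p]\text{ with }|Y|\le q\text{ is disjoint from some }J\in\mathcal F.\tag{3}$$

**The targets.** For $J\in\mathcal F$, assign the $k$ clocks bijectively to the indices in $[p]\setminus J$. The automaton $\mathcal G_J$ first reads $\mathtt a^p$. At the $i$-th letter it resets the clock of $i$, if $i\notin J$. It then reads $\mathtt a^{i-1}\mathtt b$ for some $i\in[p]$. It accepts exactly when $i\notin J$ and the clock of $i$ equals $1$ at this $\mathtt b$. This takes $2p+1$ locations and $O(p)$ transitions, constraints and resets. All $\mathcal G_J$ use the same $k$ clocks.

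Use these automata in the addressing construction. If $N\ge|\mathcal F|p$, then by (S3) every target has size at most $cN\log N$, for a constant $c\ge1$. Take $N=\lfloor s/(c\log s)\rfloor$. For sufficiently large $C$,
$$|\mathcal F|p\le6(2^ek)^2\le6(s/C)^{2/3}\le N.$$
So all targets have size at most $s$, and $N\log N=\Omega(s)$.

Let $G_{g,i}$ be the set of timed words with letters $\mathrm{ad}(g)\,\mathtt a^{p+i-1}\mathtt b$ whose last event occurs exactly one time unit after the $i$-th letter following the address. These sets are nonempty and pairwise disjoint. The assignment $(J_g)$ gives the language
$$\bigcup_g\ \bigcup_{i\notin J_g}G_{g,i}.$$

**The teacher.** Each slot is initially *open*, with a set $Y_g=\emptyset$. A *closed* slot has a fixed value $J_g$. The teacher answers according to the current language
$$L^\circ=\bigcup_{g\text{ open}}\ \bigcup_{i\in[p]}G_{g,i}\ \ \cup\ \bigcup_{g\text{ closed}}\ \bigcup_{i\notin J_g}G_{g,i}.$$

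While some slot $g$ is open, $L^\circ$ has a certificate of order $p$. Let $u$ consist of $\mathrm{ad}(g)$ at time $0$, followed by $\mathtt a$ at the times $i/(p+1)$ for $i\in[p]$. Let $\theta_i$ be the phase of $i/(p+1)$. Both $v_i$ and $v'_i$ have letters $\mathtt a^{i-1}\mathtt b$. All events of $v_i$ occur at time $1+i/(p+1)$, and all events of $v'_i$ at time $1+(i+\frac12)/(p+1)$. These two words are $(\mathrm{Ph}(u)\setminus\{\theta_i\})$-similar. Moreover, $uv_i\in L^\circ$ and $uv'_i\notin L^\circ$.

A hypothesis has at most $p-1$ clocks. By Lemma 3.4, it disagrees with $L^\circ$ on a word of this certificate, and the teacher returns that word. Each query of either kind thus results in one word, classified according to $L^\circ$. If that word lies in $G_{g,i}$ for an open slot $g$, the teacher adds $i$ to $Y_g$. When $|Y_g|$ reaches $q$, it closes $g$ with a value $J_g$ disjoint from $Y_g$, which exists by (3).

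**Consistency.** At any time, complete the assignment by giving each open slot any value disjoint from its set $Y_g$. The resulting language contains all words classified positively so far. It is also contained in every earlier $L^\circ$, so it contains no word classified negatively. It is therefore consistent with all answers.

If $g$ is open, then $|Y_g|<q$. By (3), we can choose $J$ disjoint from $Y_g$, an index $i\in J$, and then $J'$ disjoint from $Y_g\cup\{i\}$. These two values give different consistent languages. A correct learner thus cannot stop while a slot is open.

Each query adds at most one index to one set $Y_g$. Closing all slots therefore takes at least
$$Ndq\ \ge\ N\cdot\frac{\log N}{2\,(2e+\log(k+1))}\cdot\frac p8\ =\ \Omega\!\left(\frac{sk}{e+\log(k+1)}\right)$$
queries. ∎

### Proof of Theorem 6.3

**The targets.** Encode a bit as a *block* of $(k-1)K$ equal letters, using $\mathtt a$ for $0$ and $\mathtt b$ for $1$. For $x,y\in\{0,1\}^m$, let $w(x,y)$ be the encoding of $xy$ with events at times $1,2,\dots,T$. For a $(k-1)\times m$ matrix $A$ over $\mathbb Z/K\mathbb Z$, put
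$$L_A=\{w(x,y):Ax=Ay\}.$$

We describe a DTA for $L_A$ with clocks $c_0,\dots,c_{k-1}$. Every transition tests $c_0=1$ and resets $c_0$, which enforces the timestamps. The location records the position in the word, the letter of the current block, and one residue modulo $K$. The automaton thus knows the current time and can check the block format.

Each block is divided into $k-1$ *rounds* of $K$ events, with round $z$ assigned to $c_z$. Between its rounds, the last reset time of $c_z$ is congruent modulo $K$ to coordinate $z$ of the partial sum of $Ax-Ay$. This holds initially, when both are zero.

At the first event of round $z$, the value of $c_z$ is an integer between $1$ and $(k-1)K$. The automaton reads it with an equality guard. From the current time, it recovers the last reset time and hence the stored residue. It adds $A_{z,i}x_i$ if the block encodes $x_i$, and subtracts $A_{z,i}y_i$ if the block encodes $y_i$. It keeps the result in its location. It then resets $c_z$ at the unique event of this round, possibly the first, whose time has that residue. In the last block, it rejects if a new residue is nonzero. Otherwise it accepts after event $T$.

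This DTA recognizes $L_A$. Its constants are at most $kK$, and its size is polynomial in $m,k,K$.

**The teacher.** If $x\ne y$, then $x-y$ has an entry $\pm1$. For uniformly random $A$, the vector $A(x-y)$ is therefore uniform. So $w(x,y)\in L_A$ for exactly a fraction $\eta=K^{-(k-1)}$ of the matrices.

The teacher answers membership queries according to $E=\{w(x,x):x\in\{0,1\}^m\}$. If a hypothesis disagrees with $E$ on some word $w(x,y)$, the teacher returns that word. Each such answer excludes at most a fraction $\eta$ of the matrices.

After at most $K^{k-1}-2$ such answers, a fraction at least $2\eta$ of the matrices remains. Take one of them, $A$. Since $2^m>K^{k-1}$, there are $x\ne y$ with $Ax=Ay$. Only a fraction $\eta$ of all matrices accept $w(x,y)$, so another remaining matrix has a different language. The learner cannot yet stop.

Hence the learner either asks at least $K^{k-1}-1$ queries, or submits a hypothesis $\mathcal H$ that agrees with $E$ on all words $w(x,y)$.

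In the second case, the first halves of the $2^m$ words $w(x,x)$ lead $\mathcal H$ to distinct configurations. Otherwise $\mathcal H$ would accept some $w(x,y)$ with $x\ne y$. In each of these configurations, the current time is $T/2$ and all reset times lie in $\{0,\dots,T/2\}$. If $\mathcal H$ has $n'$ locations and $k'$ clocks, then $2^m\le n'(T/2+1)^{k'}\le n'T^{k'}$. ∎
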